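\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\law}{\stackrel{\mathcal L}{=}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[The law of risk underestimation]{Compound Wishart Matrices with Arbitrary Weights: The Law of Risk Underestimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the ratio $Q$ of the true to the predicted variance of the optimal portfolio of $n$ assets, when the covariance matrix is estimated by a real compound Wishart matrix. For every weighting matrix, we show that $Q$ lies in the stochastic order between two explicit laws: the law for a single asset, reweighted by the powers $(n-1)/2$ and $n/2$. From this comparison we obtain necessary and sufficient conditions for $Q$ to be asymptotically deterministic, a normal approximation in total variation, all the limit laws of the fluctuations in that regime, and matching upper and lower bounds for both tails. Nothing is assumed about the spectrum of the weights or the aspect ratio. We apply the results to exponentially weighted moving averages.
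\end{abstract}

\maketitle

\section{Introduction}

A portfolio which is optimized against an estimated covariance matrix looks safer than it is. The size of this effect is measured by the ratio $Q$ of the true minimal variance to the minimal variance predicted from the data. To correct the prediction one needs the typical value of $Q$. To know how far the correction can be trusted one needs its distribution.

Let $n$ be the number of assets and $T$ the number of observations. For normal returns and equal weights, $1/Q$ is a multiple of a chi-square variable and $Q$ is close to $1/(1-n/T)$; see Pafka and Kondor \cite{PK} and El Karoui \cite{EK}. Collins, McDonald and Saad \cite{CMS} consider estimators with a general weighting matrix $B$. Their main theorem states that $Q-E(Q)\to0$ in probability if $n/T\to r<1$ and
\begin{equation}\label{old}
(\tr B)^2\tr(B^{-2})=o(T),
\end{equation}
where $\tr$ is the normalized trace.

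The first order behavior of such quantities has been studied widely. El Karoui \cite{EK} identifies the limit of $Q$ through a fixed point equation, for $0<r<1$ and under conditions on the weights. Rubio, Mestre and Palomar \cite{RMP} treat bounded weights together with shrinkage. Cheng and Montanari \cite{CM} give dimension free approximations of related resolvent functionals, with errors that depend on an effective rank. The variable $1/Q$ is also the squared distance from an anisotropic random vector to the span of independent copies, which Rudelson and Vershynin \cite{RV} bound from above and below. Several of these works allow non-normal data, which we do not.

Less is known about the distribution. Central limit theorems for related regularized quadratic forms hold in the proportional regime with bounded weights \cite{KKHN}. For \emph{complex} normal data there are exact formulas, see \cite{GSC}, and Moustakas and Kazakopoulos \cite{MK} derive a large deviation approximation for the complex analogue of $1/Q$.

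In this paper we treat real data, every positive semidefinite $B$, and every $n$ up to the rank of $B$. Let $Q_a$ have the law of the ratio for one asset, reweighted by $x^{a/2}$. Our main result is the stochastic inequality
\[
Q_{n-1}\lst Q\lst Q_n .
\]
It has no error term, and it reduces the matrix problem to a problem about one weighted sum of chi-square variables. We deduce that $Q$ is governed by a bias factor $q_*$ and an effective number of degrees of freedom $\nu_*$. The conclusion of the main theorem of \cite{CMS} holds if and only if $q_*^2/\nu_*\to0$, and the predicted risk can be made consistent by rescaling if and only if $\nu_*\to\infty$. Under this last condition alone we determine the fluctuations of $Q$, which need not be normal, and its moderate and large deviations in both directions. The equation defining $q_*$ is the familiar one of \cite{EK,CM}. To our knowledge, the comparison and the distributional results for arbitrary weights are new.

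Section \ref{sec:prelim} sets up the problem and collects the tools. Section \ref{sec:main} states and proves the theorems, and compares them with the statements of \cite{CMS}, some of which need correction. Section \ref{sec:app} gives confidence intervals for the risk and treats particular estimators.

\section{Preliminary}\label{sec:prelim}

\subsection{Definition of the Problem}

Let $\Sigma$ be the positive definite covariance matrix of the returns and let $\mathbf e=(1,\dots,1)^t$. The \emph{True} risk is the square root of
\[
\min\{\mathbf w^t\Sigma\mathbf w:\ \mathbf w^t\mathbf e=1\}=(\mathbf e^t\Sigma^{-1}\mathbf e)^{-1}.
\]
We observe $Y=X\Sigma^{1/2}$, where $X$ is a $T\times n$ matrix of independent $N(0,1)$ variables, and form the compound Wishart matrix $\widehat\Sigma=Y^tBY/\Tr B$. Here $B$ is positive semidefinite of rank $m\ge n$, so that $\widehat\Sigma$ is almost surely invertible. The \emph{Predicted} risk is defined with $\widehat\Sigma$ in place of $\Sigma$, and
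\[
Q=\frac{(\text{True risk})^2}{(\text{Predicted risk})^2}
=\frac{\mathbf e^t\widehat\Sigma^{-1}\mathbf e}{\mathbf e^t\Sigma^{-1}\mathbf e}.
\]
Scaling $B$ does not change $Q$, and the law of $X$ is orthogonally invariant on both sides. So we may and do assume that $X$ is $m\times n$ and
\[
B=\diag(b_1,\dots,b_m),\qquad b_1\ge\dots\ge b_m>0,\qquad \Tr B=1 .
\]
With $W=X^tBX$ we have $Q\law v^tW^{-1}v$ for every unit vector $v$.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. The variables $g_0,g_1,\dots$ are independent $N(0,1)$. We write $\xi\lst\xi'$ if $P(\xi>x)\le P(\xi'>x)$ for all $x$, and $\dtv$ for the total variation distance between laws.

\begin{defn}
Let $U=\sum_{i=1}^mb_ig_i^2$. For $0\le a<m$, the law of $Q_a$ is given by
\[
Ef(Q_a)=\frac{E[f(1/U)\,U^{-a/2}]}{E[U^{-a/2}]}.
\]
\end{defn}

Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$ and let $A=\theta^tB\theta$. For real $a$ put
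\[
Z_a=E[A^{-a/2}],\qquad E_a[F]=Z_a^{-1}E[F(\theta)A^{-a/2}],
\]
and let $A_a$ have the law of $A$ under $E_a$. In polar coordinates,
\begin{equation}\label{polar}
Q_a\law(\chi^2_{m-a}A_a)^{-1},
\end{equation}
with independent factors. The $Z_a$ are the rank one spherical integrals whose asymptotics are discussed in \cite{MP}.

\subsection{The bias factor and the degrees of freedom}

The function $N(\tau)=\sum_i\tau b_i/(1+\tau b_i)$ maps $(-1/b_1,\infty)$ increasingly onto $(-\infty,m)$. For $u<m$, let $\tau$ solve $N(\tau)=u$, and put $\sigma_i=b_i/(1+\tau b_i)$ and $s_k=\sum_i\sigma_i^k$. We define the following functions of $u$:
\[
q=\frac1{s_1},\qquad \omega=\frac{s_1}{\sqrt{s_2}},\qquad \nu=\omega^2-u,\qquad
\beta_i=\frac{\sigma_i}{\sqrt{s_2}},\qquad L=\sum_i\beta_i^3 .
\]
Note that $\sum_i\beta_i^2=1$ and $\beta_1^3\le L\le\beta_1$. We set $\beta_i=0$ for $i>m$. For $u>0$, in terms of $p_i=\tau\sigma_i\in(0,1)$,
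\begin{equation}\label{pform}
\sum_ip_i=u,\qquad q=\frac\tau u,\qquad \frac1\nu=\frac1V-\frac1u,\quad\text{where } V=\sum_ip_i(1-p_i).
\end{equation}

\begin{defn}
The values of $q,\nu,L$ at $u=n-1$ are denoted by $q_*,\nu_*,L_*$. For $a,u<m$ the \emph{rate function} is
\[
J_a(u)=\frac12\int_a^u\frac{y-a}{\nu(y)}\,dy .
\]
\end{defn}

For equal weights $\nu_*=m-n+1$. For $n=1$ it is Satterthwaite's number $(\Tr B)^2/\Tr B^2$ \cite{Sa}. The next lemma contains the regularity we need. Primes are derivatives in $u$, and
\[
\gamma=\omega L=s_1s_3/s_2^2,\qquad \bar\gamma=\omega\beta_1=s_1\sigma_1/s_2 .
\]
We have $1\le\gamma\le\bar\gamma\le\omega$, the first inequality by Cauchy--Schwarz.

\begin{lem}\label{lem:calc}
For $u<m$ the following hold.
\begin{enumerate}
\item[(i)] $0<\nu\le m-u$, $(\log q)'=1/\nu$ and $q(0)=1$. The map $u\mapsto\log q(u)$ is an increasing bijection onto $\mathbb R$.
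\item[(ii)] $(\log\omega)'=(\gamma-1)/\nu$, \ $|(\log L)'|\le3\bar\gamma/\nu$, \ $-1\le\nu'\le2\gamma-1$, \ $0\le\omega'\le1$.
\item[(iii)] $u\bar\gamma\le\omega^2$. In particular $\bar\gamma\le2$ if $\nu\le u$. In all cases
\[
\gamma\le2\max(1,\sqrt\nu\,L),\qquad\bar\gamma\le2\max(1,\sqrt\nu\,L^{1/3}).
\]
\item[(iv)] $\sqrt{1+\nu}$ is $2$-Lipschitz and $1/q$ is convex.
\end{enumerate}
\end{lem}

\begin{proof}
We have $ds_k/d\tau=-ks_{k+1}$ and $u=\tau s_1$, so $0<du/d\tau=s_1-\tau s_2=s_2\nu/s_1$. Hence $\nu>0$ and $\frac d{du}=\frac{s_1}{s_2\nu}\frac d{d\tau}$. This gives the formulas for $(\log q)'$ and $(\log\omega)'$, and
\[
(\log L)'=\frac{3s_1}{s_2\nu}\Big(\frac{s_3}{s_2}-\frac{s_4}{s_3}\Big),
\]
where both ratios lie in $(0,\sigma_1]$. Also $\omega^2\le m$, and $s_1$ decreases from $\infty$ to $0$. This proves (i) and half of (ii).

Next, $u\bar\gamma=\tau\sigma_1\omega^2\le\omega^2$. Thus $u\gamma\le\omega^2$, which is the same as $\omega^2(\gamma-1)\le\gamma\nu$. Therefore
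\[
1+\nu'=2\omega\omega'=2\omega^2(\gamma-1)/\nu\in[0,2\gamma],
\]
which completes (ii). If $\nu\le u$ then $\omega^2\le2u$, and otherwise $\omega^2\le2\nu$. This gives (iii). Finally $|\nu'|\le2\gamma\le4\sqrt{1+\nu}$, and $(1/q)'=-1/(q\nu)$ with $(q\nu)'=q(1+\nu')\ge0$.
\end{proof}

In particular, if $\nu_*$ exceeds a suitable absolute constant, then
\begin{equation}\label{local}
n+5<m\quad\text{and}\quad q(u)=q_*\big(1+O(1/\nu_*)\big)\ \text{ for }|u-n|\le5 .
\end{equation}

\subsection{Classical tools}

We use four known facts.

\smallskip\noindent
(F1) \cite{Ty} If $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$ and $\Lambda$ is positive definite, then $\Lambda^{-1/2}\vartheta/|\Lambda^{-1/2}\vartheta|$ has density $(\det\Lambda)^{1/2}(v^t\Lambda v)^{-d/2}$ with respect to the uniform law.

\smallskip\noindent
(F2) (Dixon--Anderson; see \cite[Chapter 4]{Fo}.) If $b_1>\dots>b_m$ and $v$ is uniform on the sphere, then the eigenvalues $\xi_1>\dots>\xi_{m-1}$ of the compression of $B$ to $v^\perp$ have, on the box $\prod_j(b_{j+1},b_j)$, a density proportional to
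\[
\prod_{j<k}(\xi_j-\xi_k)\prod_{i,j}|b_i-\xi_j|^{-1/2}.
\]

\smallskip\noindent
(F3) (FKG inequality \cite{FKG,KR}.) Let $p$ be a smooth positive probability density on an open box, with $\partial_j\partial_k\log p\ge0$ for $j\ne k$. Then any two bounded functions that are increasing in each coordinate have nonnegative covariance under $p$.

\smallskip\noindent
(F4) \cite{Ya} Self-decomposable laws are unimodal. In particular, so are sums of independent gamma variables.

\section{Main Results}\label{sec:main}

We begin with an identity that removes the inverse of $W$. It is a form of the classical symmetry of spherical functions in their parameter (see \cite[Section 3]{MP}), and it has a short direct proof.

\begin{prop}\label{prop:id}
For every bounded measurable $f$,
\[
Ef(1/Q)=E\big[f(W_{11})\,W_{11}^{-n/2}(\det W)^{1/2}\big].
\]
\end{prop}

\begin{proof}
Let $\vartheta$ be uniform on the sphere of $\mathbb R^n$ and independent of $W$, and let $v=W^{-1/2}\vartheta/|W^{-1/2}\vartheta|$. Then $v^tWv=1/(\vartheta^tW^{-1}\vartheta)\law1/Q$. By (F1), applied conditionally on $W$,
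\[
Ef(1/Q)=E\big[f(\vartheta^tW\vartheta)(\vartheta^tW\vartheta)^{-n/2}(\det W)^{1/2}\big].
\]
Since $W$ is orthogonally invariant, $\vartheta$ may be replaced by the first basis vector.
\end{proof}

The following comparison is our main theorem.

\begin{theo}\label{thm:comp}
Let $B$ be any positive semidefinite matrix of rank $m\ge n$.
\begin{enumerate}
\item[(i)] $Q\law(\chi^2_{m-n+1}H)^{-1}$ with independent factors, where $A_n\lst H\lst A_{n-1}$. Consequently
\begin{equation}\label{sandwich}
Q_{n-1}\lst Q\lst Q_n,
\end{equation}
the second inequality being stated for $n<m$.
\item[(ii)] For every integer $k\ge1$ with $n+2k<m$,
\[
\prod_{j=1}^kq(n+2j-3)\le E(Q^k)\le\prod_{j=1}^kq(n+2j).
\]
\item[(iii)] If $2\le n\le m-2$, then
\[
\dtv(Q,Q_{n-1})\le\frac12\Big(\frac{q(n+1)}{q(n-2)}-1\Big)^{1/2}.
\]
In all cases $\dtv(Q,Q_{n-1})\le C\nu_*^{-1/2}$.
\end{enumerate}
\end{theo}

\begin{remark}
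For every $B$, both bounds on $H$ are attained. The proof shows that $H\law A_{n-1}$ when $n=1$ and $H\law A_n$ when $n=m$.
\end{remark}

For parts (ii) and (iii) we first need the mean of $Q_a$.

\begin{lem}\label{lem:mean}
If $0\le a<m-2$, then $q(a)\le E(Q_a)\le q(a+2)$.
\end{lem}

\begin{proof}
For $0<a<m$, let $(\widetilde U,R)$ have law proportional to $r^{a/2-1}e^{-ry/2}P(U\in dy)\,dr$ on $(0,\infty)^2$. Then
\[
1/\widetilde U\law Q_a,\qquad E(R\mid\widetilde U)=\frac a{\widetilde U},\qquad
E(\widetilde U\mid R)=\frac{N(R)}R=\frac1{q(N(R))}.
\]
Hence $E\,N(R)=E(R\widetilde U)=a$. Since $N$ is concave and increasing, $E(R)\ge\tau(a)$, that is, $E(Q_a)\ge q(a)$. For $a=0$ this inequality reads $E(1/U)\ge1$, which follows from Jensen's inequality. Since $1/q$ is convex, we also get $E(1/Q_a)\ge1/q(a)$. Apply this with $a+2$ in place of $a$, and use $E(Q_a)=1/E(1/Q_{a+2})$.
\end{proof}

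\begin{proof}[Proof of Theorem \ref{thm:comp}]
The case $m=1$ is trivial, so let $m\ge2$. Write $X=(x,X')$, where $x=|x|\theta$ is the first column. Then $W_{11}=|x|^2A$ and
\[
\det W=W_{11}\det(X'^tM_\theta X'),\qquad M_\theta=B-A^{-1}B\theta\theta^tB .
\]
Put $\phi(\theta)=E_{X'}\det(X'^tM_\theta X')^{1/2}$, with $\phi=1$ if $n=1$, and put $\psi=A^{1/2}\phi$. Proposition \ref{prop:id} becomes
\[
Ef(1/Q)=E\big[f(|x|^2A)\,|x|^{-(n-1)}A^{-(n-1)/2}\phi(\theta)\big].
\]
The variables $|x|$ and $\theta$ are independent, and the weight $|x|^{-(n-1)}$ turns $\chi^2_m$ into $\chi^2_{m-n+1}$. So $1/Q\law\chi^2_{m-n+1}H$, where
\begin{equation}\label{H}
Ef(H)=\frac{E_{n-1}[f(A)\phi]}{E_{n-1}[\phi]}=\frac{E_n[f(A)\psi]}{E_n[\psi]}.
\end{equation}

We now prove inequalities between averages of continuous functions of $(\theta,B)$. By continuity we may assume that the $b_i$ are distinct. Let $v=A^{-1/2}B^{1/2}\theta$, a unit vector. Since $M_\theta=B^{1/2}(I-vv^t)B^{1/2}$, the nonzero eigenvalues $\xi_1,\dots,\xi_{m-1}$ of $M_\theta$ are the eigenvalues of the compression of $B$ to $v^\perp$. By Cramer's rule,
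\begin{equation}\label{prodxi}
\xi_1\cdots\xi_{m-1}=(\det B)\,v^tB^{-1}v=(\det B)/A .
\end{equation}
By (F1), under $E_a$ the vector $v$ has density proportional to $A^{(m-a)/2}$. By (F2) and \eqref{prodxi}, the density of $\xi$ under $E_a$ is therefore proportional to
\[
\prod_{j<k}(\xi_j-\xi_k)\prod_j\Big(\xi_j^{-(m-a)/2}\prod_i|b_i-\xi_j|^{-1/2}\Big).
\]
The mixed derivatives of its logarithm are $(\xi_j-\xi_k)^{-2}>0$. Thus (F3) applies under every $E_a$.

Let $\Gamma$ be an $(m-1)\times(n-1)$ standard normal matrix, and let $\Gamma_I$ be its submatrix with rows in $I$. By the Cauchy--Binet formula,
\[
\phi=E_\Gamma\Big(\sum_{|I|=n-1}(\det\Gamma_I)^2\prod_{j\in I}\xi_j\Big)^{1/2},\qquad
\psi=E_\Gamma\Big(\det B\sum_{|I|=n-1}(\det\Gamma_I)^2\prod_{j\notin I}\xi_j^{-1}\Big)^{1/2}.
\]
So $\phi$ is increasing in each $\xi_j$, while $\psi$ and $A$ are decreasing. For continuous increasing $f$, (F3) and \eqref{H} give
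\[
E_n[f(A)]\le Ef(H)\le E_{n-1}[f(A)].
\]
Together with \eqref{polar}, this proves (i). Part (ii) follows from \eqref{sandwich}, Lemma \ref{lem:mean} and the identity $E(Q_a^k)=\prod_{j=0}^{k-1}E(Q_{a+2j})$.

For (iii), let $a=n-1$. Three applications of (F3), each to an increasing and a decreasing function, give
\[
E_a[\phi^2]\le E_a[\phi A^{-1/2}]\,E_a[\psi],\qquad
E_a[\psi]=E_a[\phi A^{1/2}]\le\frac{Z_{a-1}}{Z_a}E_a[\phi],
\]
\[
E_a[\phi A^{-1/2}]=\frac{Z_{a+1}}{Z_a}E_{a+1}[\psi A^{-1/2}]
\le\frac{Z_{a+2}}{Z_a}E_{a+1}[\psi]=\frac{Z_{a+2}}{Z_{a+1}}E_a[\phi].
\]
By \eqref{polar}, $Z_{a+2}/Z_a=(m-a-2)E(Q_a)$. Hence, by Lemma \ref{lem:mean},
\[
\frac{E_a[\phi^2]}{(E_a[\phi])^2}\le\frac{Z_{a+2}/Z_a}{Z_{a+1}/Z_{a-1}}
\le\frac{E(Q_a)}{E(Q_{a-1})}\le\frac{q(n+1)}{q(n-2)}.
\]
By \eqref{polar} and \eqref{H}, $\dtv(Q,Q_a)\le\frac12E_a\big|\phi/E_a[\phi]-1\big|$, and Cauchy--Schwarz gives the first bound. The second follows from \eqref{local} if $\nu_*$ is large and $n\ge2$. It is trivial if $\nu_*$ is bounded, and $Q\law Q_0$ if $n=1$.
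\end{proof}

The next two theorems describe the behavior of $Q$. Limits are taken along an arbitrary sequence of pairs $(n,B)$ with $n\le m$.

\begin{theo}\label{thm:law}
\begin{enumerate}
\item[(i)] For all $n$ and $B$,
\[
\dtv\Big(\sqrt{\nu_*/2}\,\log(Q/q_*),\,g_0\Big)\le C\big(\nu_*^{-1/2}+L_*\big).
\]
Moreover $L_*\le\sqrt m/(n-1)$ for $n\ge2$.
\item[(ii)] If $\nu_*\to\infty$ and $\beta_i(n-1)\to\bar\beta_i$ for each $i$, then, in law,
\[
\sqrt{\nu_*}\Big(\frac{q_*}Q-1\Big)\longrightarrow
\sum_{i\ge1}\bar\beta_i(g_i^2-1)+\Big(2-2\sum_{i\ge1}\bar\beta_i^2\Big)^{1/2}g_0 .
\]
Thus, when $\nu_*\to\infty$, the left side is asymptotically normal if and only if $L_*\to0$.
\item[(iii)] Let $\nu_*\ge2$, $u<m$ and $J=J_{n-1}(u)$. Put $\pi(u)=P(Q\ge q(u))$ if $u\ge n-1$, and $\pi(u)=P(Q\le q(u))$ if $u<n-1$. Then
\[
|\log\pi(u)+J|\le C\big(\log(2+J)+J\nu_*^{-1/2}\big).
\]
\end{enumerate}
\end{theo}

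\begin{remark}
The $\beta_i$ always converge along a subsequence, so (ii) lists all possible limits. Every positive number equals $q(u)$ for exactly one $u$, so (iii) covers all thresholds. It gives $\log\pi(u)\sim-J$ whenever $\nu_*$ and $J$ tend to infinity, at any relative speed.
\end{remark}

\begin{theo}\label{thm:iff}
\begin{enumerate}
\item[(i)] There are numbers $\kappa=\kappa(n,B)$ such that $Q/\kappa\to1$ in probability if and only if $\nu_*\to\infty$. In that case, eventually,
\[
E(Q)=q_*\big(1+O(1/\nu_*)\big),\qquad E(Q-q_*)^2\le Cq_*^2/\nu_* .
\]
\item[(ii)] There are numbers $\kappa=\kappa(n,B)$ such that $Q-\kappa\to0$ in probability if and only if $q_*^2/\nu_*\to0$. In that case $Q-E(Q)$ and $Q-q_*$ tend to $0$ in $L^2$.
\end{enumerate}
\end{theo}

To prove these theorems we need estimates for $Q_a$ that are uniform in $B$. We start from a saddlepoint formula in the manner of Daniels \cite{Da}.

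\begin{lem}\label{lem:dens}
For $0\le a<m$, the density of $\log Q_a$ at the point $\ell=\log q(u)$ is proportional to $\eta(u)\,\omega(u)\,e^{-J_a(u)}$, where $c\le\eta\le C$ and $|\eta-1|\le CL$.
\end{lem}

\begin{proof}
Let $D=\prod_i(1+\tau b_i)$. Under the weight $D^{1/2}e^{-\tau U/2}$, the variable $U$ has the law of
\begin{equation}\label{tilt}
\sum_i\sigma_ig_i^2=s_1(1+G/\omega),\qquad G=\sum_i\beta_i(g_i^2-1).
\end{equation}
Let $\eta/\sqrt{4\pi}$ be the density of $G$ at $0$. The density of $U$ at $s_1=e^{-\ell}$ is then $e^{u/2}D^{-1/2}\eta/\sqrt{4\pi s_2}$. So the density of $\log Q_a$ at $\ell$ is proportional to
\[
\eta\,\omega\exp\tfrac12(a\ell+u-\log D).
\]
Since $d\log D=s_1d\tau$ and $du=s_1d\tau-u\,d\ell$, the exponent has derivative $(a-u)/2=-dJ_a/d\ell$ in $\ell$. It remains to estimate $\eta$.

The Laplace transform $\prod_i(1+z\beta_i)^{-1/2}$ of $\frac12\sum_i\beta_ig_i^2$ is analytic on the sector $|\arg z|\le2\pi/3$ and vanishes at infinity there. By Jordan's lemma, the inversion integral may be taken over the boundary $\mathcal C$ of the sector, oriented upwards. With $F(z)=z-\log(1+z)$,
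\[
\frac\eta{\sqrt{4\pi}}=\frac1{4\pi\mathrm i}\int_{\mathcal C}e^{\frac12\sum_jF(\beta_jz)}dz,
\qquad\frac1{\sqrt{4\pi}}=\frac1{4\pi\mathrm i}\int_{\mathcal C}e^{z^2/4}dz .
\]
For $z=re^{\pm2\pi\mathrm i/3}$ we have
\[
\frac d{dr}\operatorname{Re}F(z)=-\frac{r+r^2}{2(1-r+r^2)}\le-\frac12\min(r,1),
\]
so $\operatorname{Re}F(z)\le-\frac14\min(r,r^2)$. As $\sum_j\beta_j^2=1$, both integrands have modulus at most $e^{-\min(r,r^2)/8}$. Also $F'(z)-z=-z^2/(1+z)$ and $|1+z|\ge\sqrt3/2$ on $\mathcal C$, so $|F(z)-z^2/2|\le r^3$. The integrands therefore differ by at most $Lr^3e^{-\min(r,r^2)/8}$. This proves $|\eta-1|\le CL\le C$.

Finally, $E(G)=0$, $E(G^2)=2$ and $E(G^4)\le60$. H\"older's inequality gives $E(G_+)=E(G_-)\ge c$, and hence $P(G>0),P(G<0)\ge c$. By Chebyshev's inequality, for suitable constants each of $(0,C]$ and $[-C,0)$ has probability at least $c$. So on each side of $0$ the density of $G$ is somewhere at least $c/C$. By (F4) the same holds at $0$.
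\end{proof}

\begin{prop}\label{prop:Qa}
Let $0\le a<m$, and let the subscript $0$ denote values at $u=a$. Suppose that $\nu_0\ge1$.
\begin{enumerate}
\item[(i)] Let $u<m$ and $J=J_a(u)$. Then
\begin{equation}\label{ell}
|\log(q(u)/q_0)|\le C(1+J)\nu_0^{-1/2}.
\end{equation}
The probability $P(Q_a\ge q(u))$ for $u\ge a$, and the probability $P(Q_a\le q(u))$ for $u\le a$, lie between $c(1+J)^{-3}e^{-J}$ and $Ce^{-J}$.
\item[(ii)] $\dtv\big(\sqrt{\nu_0/2}\,\log(Q_a/q_0),\,g_0\big)\le C(\nu_0^{-1/2}+L_0)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Put $\ell=\log q(u)$, $k=|u-a|$ and $K=1+J$. Then $|dJ/d\ell|=k/2$, and on each side of $a$ the function $J$ increases from $0$ to $\infty$. Use $J$ as a coordinate on each side. By Lemma \ref{lem:dens}, the law of $Q_a$ then has density proportional to
\[
\eta\,\rho\,e^{-J},\qquad\rho=\frac{\sqrt{\nu_0}\,\omega}{\omega_0\,k},
\]
with the same constant on both sides. We claim that
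\begin{equation}\label{rho}
cK^{-3}\le\rho\le C(1+J^{-1/2}).
\end{equation}
Granting this, the normalizing constant lies between $c$ and $C$, and integration over $[J,\infty)$ gives the tail bounds.

If $k\le\sqrt{\nu_0}/12$, then Lemma \ref{lem:calc}(iv) gives $\nu\ge\nu_0/2$ between $a$ and $u$, so $J\le k^2/(2\nu_0)$. Thus in all cases
\[
\sqrt{\nu_0}/k\le C(1+J^{-1/2}).
\]
Integrating $|d\ell|=2\,dJ/k$ gives \eqref{ell}. Since $\omega\le\omega_0+k$ and $\omega_0\ge\sqrt{\nu_0}$, we also get $\rho\le1+\sqrt{\nu_0}/k$. This is the upper bound in \eqref{rho}.

For the lower bound we use the following observation. Let $k_1\le k$, and suppose that $\nu\le\nu_0+3k_1$ on the segment of length $k_1$ from $a$ towards $u$. Then $J\ge k_1^2/(4\nu_0+12k_1)$, and so
\begin{equation}\label{k1}
k_1\le12J+2\sqrt{J\nu_0}\le13K\sqrt{\nu_0}.
\end{equation}
When $u<a$ this applies with $k_1=k$, because $\nu'\ge-1$.

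\emph{Case 1: $a\ge30K\nu_0$.} By Lemma \ref{lem:calc}, $\nu'(y)\le3$ as long as $\nu(y)\le y$. So when $u>a$, \eqref{k1} applies with $k_1=\min(k,(a-\nu_0)/2)$. As $(a-\nu_0)/2>13K\sqrt{\nu_0}$, this forces $k_1=k$. On either side, then, $k\le13K\sqrt{\nu_0}\le a/2$. Hence $\omega^2\ge u\ge a/2\ge\omega_0^2/4$ and $\rho\ge1/(26K)$.

\emph{Case 2: $a<30K\nu_0$.} Now $\omega_0^2\le31K\nu_0$, so $\rho\ge cK^{-1/2}\omega/k$. If $u>a$, then $\nu\le\omega(u)^2$ on $[a,u]$. Thus $J\ge k^2/(4\omega^2)$ and $\rho\ge c/K$. If $u<a$, we use $|d(1/\omega)/d\ell|=(\gamma-1)/\omega\le1$ and \eqref{ell} to get $1/\omega\le CK/\sqrt{\nu_0}$. With \eqref{k1} this gives $\rho\ge cK^{-5/2}$. The claim is proved.

(ii) We may assume that $\delta=\nu_0^{-1/2}+L_0$ is small. Let $z=\sqrt{\nu_0/2}\,(\ell-\ell_0)$. As long as $\nu\le2\nu_0$ and $L\le2L_0$, Lemma \ref{lem:calc} gives
\[
\Big|\frac{d\log\nu}{dz}\Big|+\Big|\frac{d\log\omega}{dz}\Big|\le\frac{C\gamma}{\sqrt{\nu_0}}\le C\delta,
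\qquad\Big|\frac{d\log L}{dz}\Big|\le\frac{C\bar\gamma}{\sqrt{\nu_0}}\le C\delta^{1/3}.
\]
By continuity, all these bounds hold on the window $|z|\le z_0=c\delta^{-1/3}$, for $c$ small. There $d^2J/dz^2=\nu/\nu_0=1+O(\delta|z|)$, so $J=z^2/2+O(\delta|z|^3)$ and
\[
\eta\,(\omega/\omega_0)\,e^{-J}=e^{-z^2/2}\big(1+O(\delta+\delta|z|^3)\big).
\]
Hence the two laws, conditioned on the window, are at distance $O(\delta)$. By (i) and the normal tail bound, each gives mass at most $Ce^{-z_0^2/2}\le C\delta$ to the complement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
(i) The bound is trivial if $\nu_*<1$. Otherwise combine Theorem \ref{thm:comp}(iii) with Proposition \ref{prop:Qa}(ii) for $a=n-1$. By Lemma \ref{lem:calc}(iii), $L\le\beta_1\le\omega/u\le\sqrt m/u$ for $u>0$.

(ii) If $\bar\beta_1=0$, then $L_*\to0$ and (i) applies. Let $\bar\beta_1>0$, and evaluate all functions at $a=n-1$. Lemma \ref{lem:calc}(iii) gives $a/\omega^2\le1/(\omega\beta_1)\to0$, so $\omega^2\sim\nu_*$. By \eqref{tilt}, the law of $q_*/Q_a$ has density proportional to
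\[
\exp\big(\tfrac a2(y-1-\log y)\big)
\]
with respect to the law of $1+G/\omega$. For each fixed $R$, this function tends to $1$ uniformly on $|y-1|\le R/\omega$. The variables $G$ are tight, and so are the variables $\omega(q_*/Q_a-1)$, by Proposition \ref{prop:Qa}(i). Hence $\dtv(\omega(q_*/Q_a-1),G)\to0$. By Theorem \ref{thm:comp}(iii) we may replace $Q_a$ by $Q$.

To find the limit of $G$, split off its first $j$ terms, with $j\to\infty$ slowly. Their sum converges to the stated series. The remaining coefficients are at most $j^{-1/2}$, so by Lyapunov's theorem the rest converges to the stated normal term. The limit has third cumulant $8\sum_i\bar\beta_i^3$, so it is normal only if $\bar\beta_1=0$. The last assertion follows by passing to subsequences.

(iii) Since $2\le\nu_*\le m-n+1$, we have $n<m$. Since $\nu'\ge-1$, we have $\nu\ge1$ on $[n-1,n]$. So Proposition \ref{prop:Qa} applies with $a=n-1$ and with $a=n$. Moreover
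\[
J_n(u)=J-\tfrac12\log(q(u)/q_*)+J_n(n-1),\qquad0\le J_n(n-1)\le\tfrac14 ,
\]
and \eqref{ell} gives $|J_n(u)-J|\le C+CJ\nu_*^{-1/2}$. For $u\notin[n-1,n]$, the result follows from \eqref{sandwich} and Proposition \ref{prop:Qa}(i). For $u\in[n-1,n]$ we have $J\le1/4$, and the comparison with $Q_{n-1}$ gives $c\le\pi(u)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
(i) If $\nu_*\to\infty$, the two estimates follow from \eqref{local} and Theorem \ref{thm:comp}(ii) with $k=1,2$. They imply $Q/q_*\to1$.

Conversely, suppose that $Q/\kappa\to1$. We first show that $Q_n/\kappa\to1$. Let $x_1,x_2,\dots$ be independent standard normal vectors in $\mathbb R^m$. Let $\Pi_j$ be the orthogonal projection onto the span of $B^{1/2}x_1,\dots,B^{1/2}x_j$, and put
\[
M_j=B^{1/2}(I-\Pi_j)B^{1/2},\qquad S_j=x_j^tM_{j-1}x_j .
\]
By the Schur complement formula, $1/S_j$ has the law of the ratio for $j$ assets. So $\kappa S_n\to1$. Given $M=M_{n-1}$, the variable $S_n$ is the sum of $\|M\|\chi_1^2$ and an independent term. Therefore
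\[
P\big(|\kappa S_n-1|\le\varepsilon\mid M\big)\le C\sqrt{\varepsilon/(\kappa\|M\|)}
\]
for all $\varepsilon>0$, which forces $\kappa\|M\|\to0$ in probability. In particular $M$ eventually has rank greater than one, that is, $n<m$. Now
\[
S_{n+1}=x_{n+1}^tMx_{n+1}-x_{n+1}^t(M-M_n)x_{n+1}.
\]
The first term has the law of $S_n$. The matrix $M-M_n$ is independent of $x_{n+1}$, has rank one, and has norm at most $\|M\|$. Hence $\kappa S_{n+1}\to1$. By \eqref{sandwich} for $n$ and $n+1$ assets, $1/S_n\lst Q_n\lst1/S_{n+1}$. So $Q_n/\kappa\to1$.

Suppose now that $\nu_*$ is bounded along a subsequence. By Lemma \ref{lem:calc}(iv), $\nu(n)\le\bar\nu$ there, for some $\bar\nu\ge1$. Write $J=J_n$ and $\omega_0=\omega(n)\ge1$. As long as $\nu\le2\bar\nu$, the derivatives of $\log\nu$ and $\log\omega$ in $\ell$ are $O(\sqrt{\bar\nu})$. So on $|\ell-\log q(n)|\le\varepsilon=c/\sqrt{\bar\nu}$ we have $\nu\le2\bar\nu$, $\omega\ge\omega_0/2$ and $J\le1$. Let $I$ be any interval of length $\varepsilon$. Using $\omega\le\omega_0+2|dJ/d\ell|$ for the second bound, we get
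\[
\int_{\mathbb R\setminus I}\eta\omega e^{-J}d\ell\ge c\varepsilon\omega_0,\qquad
\int_I\eta\omega e^{-J}d\ell\le C(\varepsilon\omega_0+4)\le C\omega_0 .
\]
By Lemma \ref{lem:dens}, $P(\log Q_n\notin I)\ge c\varepsilon$. This contradicts $Q_n/\kappa\to1$.

(ii) Since $q_*\ge1$, the condition $q_*^2/\nu_*\to0$ implies $\nu_*\to\infty$, and (i) gives the conclusion. Conversely, let $Q-\kappa\to0$. We have $1/U\lst Q_{n-1}\lst Q$, so $P(Q\ge1/2)\ge1/2$ by Markov's inequality. Hence $\liminf\kappa\ge1/2$ and $Q/\kappa\to1$. By (i), $\nu_*\to\infty$. By Theorem \ref{thm:law}(ii), every subsequence has a further subsequence along which $\sqrt{\nu_*}\,(Q-q_*)/q_*$ has a nondegenerate limit. This is compatible with $Q-\kappa\to0$ only if $q_*/\sqrt{\nu_*}\to0$.
\end{proof}

We can now compare our criterion with condition \eqref{old}.

\begin{coro}\label{cor:old}
If $B$ is positive definite and $n\ge2$, then
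\[
\frac{q_*^2}{\nu_*}\le\Big(\frac T{T-n+1}\Big)^4\,\frac{(\tr B)^2\tr(B^{-2})}{n-1}.
\]
So if $n/T\to r\in(0,1)$ and \eqref{old} holds, then $Q-E(Q)\to0$ in $L^2$, and $\sqrt{\nu_*/2}\,\log(Q/q_*)$ tends to $N(0,1)$ in total variation.
\end{coro}

\begin{proof}
Use \eqref{pform} with $u=n-1$, and note that $V\le\min(u,\nu_*)$. By the inequalities of Jensen and H\"older,
\[
\frac{(T-u)^4}T\le\Big(\sum_i(1-p_i)^{4/3}\Big)^3\le V^2\sum_i\Big(\frac{1-p_i}{p_i}\Big)^2
\le\frac{u\nu_*\Tr B^{-2}}{\tau^2}.
\]
Substitute $\tau=uq_*$ and $\tr B=1/T$. The last statement follows from Theorems \ref{thm:iff}(ii) and \ref{thm:law}(i).
\end{proof}

\begin{remark}
Corollary \ref{cor:old} contains \cite[Theorem 3.1]{CMS} for $r>0$. For $r=0$, condition \eqref{old} is not sufficient. Take $T=n^3$ and $B$ proportional to $\diag(nT,1,\dots,1)$. The left side of \eqref{old} is of order $n^2$. However $q_*\sim n$, $p_1\to1$ and $\nu_*\le n^2/p_1^2$, so $q_*^2/\nu_*\not\to0$.

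Condition \eqref{old} is not necessary either, contrary to \cite[Remark 3.4]{CMS}. It fails for $B$ proportional to $\diag(1,\dots,1,1/T)$. Yet for $0<r<1$ this matrix has bounded $q_*$, and $\nu_*$ is of order $T$.
\end{remark}

\begin{remark}\label{rem:center}
In \cite{CMS} the mean of $Q$ is evaluated as $\Tr B\,\Tr B^{-1}/(T(T-n-1))$. For positive definite $B$ and $n<T-1$, this is strictly too large unless $B$ is scalar. Indeed $a\mapsto E_a[1/A]$ is strictly increasing when $A$ is not constant, so Theorem \ref{thm:comp}(i) and (F1) give
\[
(T-n-1)E(Q)=E(1/H)\le E_n[1/A]<E_T[1/A]=\tr(B^{-1}).
\]
We have not used the moment formulas of \cite{CMS}.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Confidence intervals for the True risk}

The comparison gives intervals that are valid at every sample size.

\begin{coro}
Let $n<m$ and $0<\alpha<1/2$. Let $z_-$ be the $\alpha$-quantile of $Q_{n-1}$ and $z_+$ the $(1-\alpha)$-quantile of $Q_n$. Then, for every $\Sigma$,
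\[
1-2\alpha\le P\Big(\sqrt{z_-}\le\frac{\text{\rm True risk}}{\text{\rm Predicted risk}}\le\sqrt{z_+}\Big)\le1-2\alpha+C\nu_*^{-1/2}.
\]
\end{coro}

\begin{proof}
The lower bound is \eqref{sandwich}. For the upper bound, by \eqref{sandwich} again, it suffices to show $\dtv(Q_a,Q_{a+1})\le C\nu_*^{-1/2}$ for $a=n-1$ and large $\nu_*$. The density of $Q_{a+1}$ relative to $Q_a$ is proportional to $x^{1/2}$. By the inequalities of Cauchy--Schwarz and H\"older, and Lemma \ref{lem:mean},
\[
1+4\,\dtv(Q_a,Q_{a+1})^2\le\frac{E(Q_a)}{(EQ_a^{1/2})^2}\le\frac{E(Q_a^2)}{(EQ_a)^2}
=\frac{E(Q_{a+2})}{E(Q_a)}\le\frac{q(a+4)}{q(a)}.
\]
Now use \eqref{local}.
\end{proof}

\subsection{Idempotent weights}

If $B$ is a multiple of a projection of rank $m$, then $q(u)=m/(m-u)$, $\nu(u)=m-u$ and $L=m^{-1/2}$. Here $A$ is constant, and Theorem \ref{thm:comp} reduces to the classical identity $Q\law m/\chi^2_{m-n+1}$. By the Edgeworth expansion of the chi-square law,
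\[
P(Q\ge q_*)-\tfrac12\sim\frac1{3\sqrt{\pi\nu_*}}\qquad(\nu_*\to\infty).
\]
So the order $\nu_*^{-1/2}$ in Theorem \ref{thm:law}(i) cannot be improved.

\subsection{Unknown means and correlated observations}

Let $\mathbf p$ be a probability vector of weights. Centering the returns at their weighted mean corresponds to $B=\diag(\mathbf p)-\mathbf p\mathbf p^t$. This matrix annihilates constant vectors, so the unknown mean drops out. It is singular, which our theorems allow.

If $Y=\Lambda X\Sigma^{1/2}$ for a $T\times T$ matrix $\Lambda$, put $\widetilde B=\Lambda^tB\Lambda$. Provided $\widetilde B$ has rank at least $n$, the theorems hold for $Q\Tr\widetilde B/\Tr B$, with $\widetilde B$ in place of $B$. This covers separable correlation in time. Conditionally on a random diagonal $\Lambda$ independent of $X$, it also covers normal scale mixtures, with no moment assumption.

\subsection{Exponentially Weighted Moving Average (EWMA)}

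Let $B$ be proportional to $\diag(1,\lambda,\dots,\lambda^{T-1})$, where $0<\lambda<1$ and $2\le n\le T$.

\begin{coro}
\begin{enumerate}
\item[(i)] A deterministic rescaling makes the ratio of the Predicted to the True risk tend to $1$ in probability if and only if $\lambda\to1$ and $T-n\to\infty$.
\item[(ii)] If $T\to\infty$, $T(1-\lambda)\to h\in(0,\infty)$ and $n/T\to r\in(0,1)$, then
\[
q_*\to\frac{(1-e^{-h})(e^{hr}-1)}{hr\,(1-e^{-h(1-r)})},\qquad
\frac T{\nu_*}\to\frac{h(1-e^{-h})}{(1-e^{-hr})(1-e^{-h(1-r)})}-\frac1r .
\]
Moreover $Q-q_*\to0$ in $L^2$, and the normal approximation of Theorem \ref{thm:law}(i) has error at most a constant, depending on $h$ and $r$, times $T^{-1/2}$ for large $T$.
\end{enumerate}
\end{coro}

\begin{proof}
We use \eqref{pform} with $u=n-1\ge1$.

(i) By Theorem \ref{thm:iff} we must decide when $\nu_*\to\infty$. We have $\nu_*\le T-n+1$. If $\lambda\le\lambda_0<1$, then
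\[
V\le\sum_i\min\big(\tau b_i,(\tau b_i)^{-1}\big)\le\frac2{1-\lambda_0},\qquad1\le u\le\frac{\tau b_1}{1-\lambda_0}.
\]
So $p_1$ is bounded below, and $\nu_*=V+V^2/\sum_ip_i^2$ is bounded. Both conditions are thus necessary.

Suppose that they hold but $\nu_*$, and hence $V$, is bounded along a subsequence. Then $p_1\ge\sum_ip_i^2/u=u/(u+\nu_*)\ge p$ for some $p>0$, while $p_T\le V/(T-u)\to0$. Since $p_{i+1}\ge\lambda p_i$ and $\lambda\to1$, the number of $i$ with $p_i\in[p/4,p/2]$ tends to infinity. So $V\to\infty$, a contradiction.

(ii) By convergence of Riemann sums and monotonicity in $\tau$, we have $\tau b_1\to\zeta$, where
\[
r=\int_0^1\frac{\zeta e^{-hx}}{1+\zeta e^{-hx}}\,dx=\frac1h\log\frac{1+\zeta}{1+\zeta e^{-h}},
\qquad\text{so}\qquad\zeta=\frac{e^{hr}-1}{1-e^{-h(1-r)}}.
\]
Also $Tb_1\to h/(1-e^{-h})$ and
\[
\frac VT\to\frac1h\Big(\frac1{1+\zeta e^{-h}}-\frac1{1+\zeta}\Big)=\frac{(1-e^{-hr})(1-e^{-h(1-r)})}{h(1-e^{-h})}.
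\]
Substitute in \eqref{pform}, and apply Theorems \ref{thm:law}(i) and \ref{thm:iff}(ii).
\end{proof}

The limit of $q_*$ replaces the value $(e^h-1)^2/(h^2(1-r)e^h)$ of \cite[Corollary 4.2]{CMS}; see Remark \ref{rem:center}. For $h=5$ and $r=1/2$, the limit of $Q$ is about $4.84$, whereas that expression is about $11.7$.

\section{Conclusion}

For normal returns and arbitrary weights, the effect of optimizing over $n$ assets lies between two consecutive reweightings of the law for one asset. This yields the exact conditions under which the predicted risk can be corrected, the fluctuations and tails of the corrected risk, and confidence intervals valid in finite samples.

Two questions are left open. When $\nu_*$ stays bounded, as for the EWMA estimator with a fixed decay factor, Theorem \ref{thm:comp} still applies, but we have not identified the limit law. The proof also relies on orthogonal invariance, and we do not know how much of the comparison survives for other distributions of the returns.

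\end{document}
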